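\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathbb T}
\newcommand{\Q}{\mathcal Q}
\newcommand{\eps}{\varepsilon}
\newcommand{\Er}{\operatorname{Er}}
\newcommand{\AR}{\forall\mathbb R}
\newcommand{\AER}{\forall\exists\mathbb R}
\renewcommand{\labelenumi}{\rm(\roman{enumi})}

\begin{document}

\title{Limits of dual characterizations of error bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Subdifferential conditions are sufficient for H\"older error bounds, and for convex functions they are also necessary. We ask whether they can be refined, using higher-order derivatives or additional points, directions and multipliers, into a characterization valid without convexity. The answer changes at order $1/2$. The set of quadratic systems in $n$ variables admitting an error bound of order $q$ is semialgebraic. We prove that the least degree of polynomials describing it is $2^{\Theta(n)}$ if $q>1/2$, and $2^{\Theta(n^2)}$ if $q<1/2$. Hence, below order $1/2$, no condition of dual type with boundedly many auxiliary vectors and polynomially bounded degree is both necessary and sufficient. At order $1/2$, no such condition gives the exact modulus. These results need no complexity assumptions. We also prove that recognizing local error bounds of any fixed order $q\le1/2$, or global linear error bounds, is complete for the second level of the real polynomial hierarchy. Approximating the {\L}ojasiewicz exponent within an exponential factor is at least as hard.
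\end{abstract}

\noindent\textbf{AMS classification:} 49J52; 49J53; 90C31; 14P10; 68Q17

\section{Introduction}

An error bound estimates the distance from a point to the solution set of an inequality by the amount by which the point violates it. Such estimates underlie exact penalization, optimality conditions and convergence rates of algorithms; see \cite{Pan97,Iof17,BNPS17}. Since the solution set is unknown, a central task of the theory is to recognize error bounds from derivatives of the data; cf.\ \cite{AzeCor04,Gfr11,LiMor12,AzeCor17,KLYZ19,CuoKru22}.

Given a function $f:\R^n\to\R$, we write $[f\le0]:=\{x\mid f(x)\le0\}$.

\begin{definition}\label{D1}
Let $f(0)\le0$ and $q\in]0,1]$. The function $f$ admits an \emph{error bound of order $q$} (at $0$) if there is a $\tau>0$ such that
\begin{equation}\label{EB}
\tau d(x,[f\le0])\le f(x)^q
\end{equation}
for all $x$ near $0$ with $f(x)>0$. The supremum of all such $\tau$ is the \emph{modulus} $\Er_qf$; it is $0$ if there are none.
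\end{definition}

We say that $f$ admits a \emph{global linear error bound} if $[f\le0]\ne\emptyset$ and \eqref{EB} holds with $q=1$ and some $\tau>0$ whenever $f(x)>0$.

Cuong and Kruger \cite{CuoKru22} arranged the known general error bound conditions in a hierarchy. At its top is a condition on the nonlocal slope. It is necessary and sufficient, but like the definition it requires finding, for every point, another point which may be far away. Below it are the infinitesimal conditions used in practice. For a lower semicontinuous $f$ and order $q$, they take the form
\begin{equation}\label{slope}
\liminf_{x\to0,\,f(x)\downarrow0}f(x)^{q-1}d(0,\partial f(x))>0,
\end{equation}
where $\partial$ is the Fr\'echet subdifferential. This condition is sufficient \cite[Theorem~4.1]{CuoKru22}, and it is necessary if $f$ is convex \cite[Corollary~5.5]{CuoKru22}; see also \cite{KLYZ19,BNPS17}. Without convexity it need not be necessary \cite[Remark~29]{BNPS17}, even for semialgebraic functions \cite[Example~A.1]{JosOuy26}.

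Such counterexamples rule out one condition at a time. They leave open whether a better subdifferential, perhaps a directional or a higher-order one, would close the gap. We study this question for a whole class of conditions at once.

It suffices to consider very simple data. Let $\Q_n$ be the finite-dimensional space of mappings $g:\R^n\to\R^{2n}$ with $g(0)=0$ whose components are polynomials of degree at most two. We identify $g$ with its coefficients and with the system $g(x)\le0$. Error bounds for the system are those for its \emph{residual}
\[
f_g(x):=\|g_+(x)\|,
\]
where the positive part is taken componentwise. A system $h(x)=0$ of at most $n$ equations is identified with $g=(h,-h)$, completed with zeros; then $f_g=\|h\|$. The function $f_g$ is smooth where it is positive, and \eqref{slope} becomes
\begin{equation}\label{KL}
\exists\eps>0\ \ \forall x:\quad \|x\|<\eps\ \Rightarrow\ \|\nabla g(x)^Tg_+(x)\|\ge\eps\|g_+(x)\|^{2-q}.
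\end{equation}
The next definition retains only the logical form of this condition.

\begin{definition}\label{D2}
A \emph{condition of dual type} on $\Q_n$ with $k$ variables and degree $d\ge2$ is a statement
\[
\exists\eps>0\ \ \forall w\in\R^k:\quad\Psi(g,\eps,w),
\]
where $\Psi$ is a Boolean combination of polynomial inequalities in $(g,\eps,w)$ of degree at most $d$. The number of polynomials and their real coefficients are unrestricted.
\end{definition}

\begin{remark}
\begin{enumerate}
\item The vector $w$ may contain several points, directions, multipliers and subgradients. Derivatives of $g$ of all orders at these points are polynomials in $(g,w)$. Norms, positive parts and rational powers cost one variable each. For rational $q$, condition \eqref{KL} is of dual type with $k=3n$ and $d$ depending only on $q$.
\item Ranks, signs of eigenvalues of symmetric matrices and solvability of linear inequalities in $O(n)$ unknowns are determined by signs of polynomials of degree $O(n)$ in the entries. Thus $\Psi$ may assert, for instance, the existence of a Lagrange multiplier, at the cost of a factor $O(n)$ in $d$.
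\item Pointbased conditions usually require the outer limit of some sets $A_t(g)$, as $t\downarrow0$, to miss a compact set $K$. This means that, for some $\eps>0$, we have $\|v-v'\|\ge\eps$ for all $t\in]0,\eps[$, $v\in A_t(g)$ and $v'\in K$. It is a condition of dual type when these sets are projections of sets given by polynomial inequalities.
\item Definition~\ref{D1} and the nonlocal slope condition have a different form. They contain two alternating quantifiers over $\R^n$.
\end{enumerate}
\end{remark}

For $q>1/2$, a standard linearization shows that \eqref{KL} is already necessary and sufficient (Proposition~\ref{P3}). Our two main theorems show that $1/2$ is the exact threshold.
\begin{enumerate}
\item If $q<1/2$, every necessary and sufficient condition of dual type satisfies $k\log d\ge cn^2$ for large $n$. So there is none with $k=O(n)$ and $d=n^{O(1)}$. If $q=1/2$, the same holds for conditions determining the modulus. This follows from Theorem~\ref{T1}, which gives matching lower and upper bounds for the algebraic degree of the error bound property.
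\item If $q\le1/2$, recognizing error bounds of order $q$ is $\AER$-complete, whereas for $q>1/2$ the problem is in $\AR$. Recognizing global linear error bounds is $\AER$-complete too (Theorem~\ref{T2}). Unless these classes coincide, this excludes all conditions of dual type that can be written down in polynomial time.
\end{enumerate}
The lower bounds in (i) and (ii) hold already for quadratic equations.

To our knowledge, lower bounds of either kind have not appeared before for these properties. Error bounds for quadratic systems are studied in \cite{LuoStu00}, and the size of {\L}ojasiewicz exponents is estimated in \cite{KurSpo14,BasMoh22}. Complexity questions for error bounds of linear systems are considered in \cite{WTY25}.

Two ideas are borrowed from elsewhere. Placing existentially quantified variables on a much smaller scale than universally quantified ones comes from the work of Jungeblut, Kleist and Miltzow on the Hausdorff distance \cite{JKM24}. Here the residual has to be controlled at all points and on all small scales, and this is what produces the threshold $1/2$. Using a quantifier alternation to run one computation on many inputs is classical in lower bounds for quantifier elimination \cite{DavHei88}.

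Section~\ref{S2} collects tools from real algebraic geometry, and Section~\ref{S3} treats orders above $1/2$. Section~\ref{S4} converts surjectivity of a projection into an error bound. The two main theorems are proved in Sections~\ref{S5} and \ref{S6}.

\section{Preliminaries}\label{S2}

All norms are Euclidean, logarithms are binary, and \emph{quadratic} means of degree at most two. We use basic facts about semialgebraic sets \cite{BCR98}: stratification, dimension, and finiteness of the set of critical values of a polynomial on a semialgebraic manifold.

The \emph{degree} $\deg E$ of a set $E\subset\R^N$ is the least $d$ such that $E$ is a finite Boolean combination of sets $\{P>0\}$, where the $P$ are real polynomials of degree at most $d$. Taking preimages under affine mappings does not increase it.

A \emph{formula with blocks $k_1,\dots,k_\omega$} is an expression
\[
\Phi(p)=\mathsf Q_1w_1\in\R^{k_1}\cdots\mathsf Q_\omega w_\omega\in\R^{k_\omega}:\ \Psi(p,w_1,\dots,w_\omega),
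\]
where $\mathsf Q_i\in\{\forall,\exists\}$ and $\Psi$ is a Boolean combination of polynomial inequalities. We need the following parts of the quantifier elimination theorem \cite[Theorem~14.16]{BPR06}.

\begin{lemma}\label{QE}
There is an absolute constant $C_0$ such that the following holds. Let $\Phi$ have blocks $k_1,\dots,k_\omega$ and polynomials of degree at most $d$, where $d\ge2$. Then $\Phi$ is equivalent to a quantifier-free formula with polynomials of degree at most $d^{C_0^\omega k_1\cdots k_\omega}$. If $\omega$ is fixed and $\Phi$ has integer coefficients and length $L$, these polynomials have integer coefficients, and their degrees and bit sizes are at most $2^{L^{O(1)}}$.
\end{lemma}

The degree bound does not depend on the number of polynomials or of free variables.

The next lemma will turn polynomial systems into quadratic ones.

\begin{lemma}\label{lift}
Let $g(x,w)$ be a polynomial mapping and $P_i(x,w_1,\dots,w_{i-1})$, $i=1,\dots,r$, be polynomials, all vanishing at $0$. Let $w=W(x)$ solve the equations $w_i=P_i$, and let $q\in]0,1]$. The system $g(x,W(x))\le0$ admits an error bound of order $q$ if and only if the system
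\[
g(x,w)\le0,\qquad w_i=P_i(x,w_1,\dots,w_{i-1})\quad(i=1,\dots,r)
\]
does.
\end{lemma}

\begin{proof}
Let $f$ be the residual of the first system, and set $e_i:=w_i-P_i$. The mapping $(x,w)\mapsto(x,e)$ has a polynomial inverse, so it is bi-Lipschitz on bounded sets. In the new coordinates, the second system has solution set $[f\le0]\times\{0\}$. Near $0$, its residual lies between two positive multiples of $f(x)+\|e\|$. Since $q\le1$, the claim follows.
\end{proof}

The rest of this section is used only in Section~\ref{S6}. The classes $\exists\R$, $\AR$ and $\AER$ consist of the decision problems reducible in polynomial time to the truth of sentences with integer coefficients and quantifier prefix $\exists$, $\forall$ and $\forall\exists$, respectively.

Schaefer and \v Stefankovi\v c \cite{SchSte24} proved that $\forall\exists$ sentences remain $\AER$-complete when all variables range over $[-1,1]$ and $\Psi$ is built from non-strict inequalities without negations. Introduce a variable for each subterm, express conjunctions and disjunctions by maxima and minima, and add squared slack variables. This turns $\Psi$ into quadratic equations in additional existential variables bounded by $2^{L^{O(1)}}$. Rescaling these variables and summing squares gives the following form of their result.

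\begin{lemma}\label{SS}
Given a nonnegative polynomial $p$ of degree at most four with integer coefficients, it is $\AER$-complete to decide whether
\begin{equation}\label{sent}
\forall y\in[-1,1]^a\ \ \exists z\in[-1,1]^b:\quad p(y,z)=0.
\end{equation}
\end{lemma}

A property of $(\eps_1,\dots,\eps_r)$ holds \emph{eventually} if it holds for all sufficiently small $\eps_1>0$, then all sufficiently small $\eps_2>0$, and so on. Each threshold may depend on the preceding numbers. Statements like the next one are well known; cf.\ \cite{Koi99,BurCuc09,SchSte24}.

\begin{lemma}\label{inf}
For each $\omega$ there is a polynomial $K$ with positive integer coefficients and the following property. Let $\Phi(\eps_1,\dots,\eps_r)$ have integer coefficients, length $L$ and at most $\omega$ blocks. Set $N:=2^{K(L)}$ and $e_i:=2^{-N^i}$. Then $\Phi$ holds eventually if and only if it holds at $e=(e_1,\dots,e_r)$.
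\end{lemma}

\begin{proof}
By Lemma~\ref{QE}, we may assume that $\Phi$ is quantifier-free, and that each of its nonzero polynomials $P$ has degree less than $N$ and integer coefficients whose absolute values sum to less than $2^N$. Take the monomial of $P$ with the least power of $\eps_r$, among those the least power of $\eps_{r-1}$, and so on. Eventually $P$ has the sign of its coefficient. At $e$, this monomial is at least $2^N$ times any other monomial of $P$, so $P(e)$ has the same sign.
\end{proof}

The $e_i$ are among the numbers $c_j=2^{-2^j}$ defined by the polynomially many equations
\begin{equation}\label{sq}
2c_0=1,\qquad c_j=c_{j-1}^2\quad(j=1,\dots,rK(L)).
\end{equation}

\section{Error bounds of order greater than 1/2}\label{S3}

The next statement shows when condition \eqref{KL} is exact. The necessity argument is the one used in the convex case, cf.\ \cite[Theorem~5]{BNPS17}, with a quadratic remainder added.

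\begin{proposition}\label{P3}
Suppose $g\in\Q_n$ and $q\in]0,1]$.
\begin{enumerate}
\item If \eqref{KL} holds, then $f_g$ admits an error bound of order $q$.
\item The converse is true if $q>1/2$ or all components of $g$ are convex.
\end{enumerate}
\end{proposition}

\begin{proof}
Assertion (i) is \cite[Theorem~4.1(i)]{CuoKru22} with $\varphi(t)=t^q/(q\eps)$.

To prove (ii), let $x$ be near $0$ with $\rho:=f_g(x)>0$, and let $u$ be a nearest solution. Then $\|x-u\|\le\kappa\rho^q$ for a constant $\kappa$. Since $g(u)\le0$,
\[
\rho^2\le\langle g_+(x),g(x)-g(u)\rangle\le\kappa\rho^q\|\nabla g(x)^Tg_+(x)\|+\ell\kappa^2\rho^{1+2q},
\]
where $\ell$ bounds the second derivative of $g$. If $q>1/2$, the last term is at most $\rho^2/2$ for $x$ near $0$. In the convex case it can be omitted. In both cases \eqref{KL} follows.
\end{proof}

\section{Two-scale systems}\label{S4}

Given polynomial mappings $H(y)$ and $G(y,z)$, set
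\[
Y:=\{y\mid H(y)=0\},\qquad Z:=\{(y,z)\mid H(y)=0,\ G(y,z)=0\},\qquad\pi(y,z):=y.
\]
We call $y$ the \emph{base} variables and $z$ the \emph{fibre} variables.

\begin{definition}
The pair $(H,G)$ is
\begin{enumerate}
\item \emph{regular} if $Y\ne\emptyset$, the sets $Y$ and $Z$ are compact, $\nabla H$ is surjective on $Y$, and $\nabla(H,G)$ is surjective on $Z$;
\item \emph{submersive} if it is regular and $\nabla_zG$ is surjective on $Z$;
\item \emph{onto} if $\pi(Z)=Y$;
\item \emph{normalized} if $H$ and $G$ are quadratic and there is an $R$ such that $\|y\|^2\le R^2+\|H(y)\|$ and $\|z\|^2\le R^2+\|G(y,z)\|$ for all $y,z$.
\end{enumerate}
\end{definition}

\begin{remark}\label{Rn}
Every regular quadratic pair can be normalized. Take $R$ larger than the norms of all points of $Y$ and $Z$. Add a base variable $y'$ with the equation $\|y\|^2+y'^2=R^2$, and a fibre variable $z'$ with the equation $\|z\|^2+z'^2=R^2$. Since $y'$ and $z'$ do not vanish at solutions, properties (i)--(iii) are unaffected.
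\end{remark}

\begin{lemma}\label{L4}
Suppose $(H,G)$ is regular, normalized and onto. Set $\chi(r):=\min\{r,\sqrt r\}$. There is a $\kappa>0$ such that
\begin{enumerate}
\item $d(y,Y)\le\kappa\chi(\|H(y)\|)$ and $d((y,z),Z)\le\kappa\chi(\|(H(y),G(y,z))\|)$ for all $y,z$;
\item if the pair is submersive, then for all $(\tilde y,\tilde z)\in Z$ and $y^*\in Y$ there is a $z^*$ with $(y^*,z^*)\in Z$ and $\|z^*-\tilde z\|\le\kappa\|y^*-\tilde y\|$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) By the implicit function theorem and compactness, $d(y,Y)\le C\|H(y)\|$ on a neighbourhood of $Y$ where $\|H\|\le1$. Outside this neighbourhood, normalization shows that $\|H\|$ is bounded away from $0$ and that $d(y,Y)\le C(1+\|H(y)\|)^{1/2}$. This proves the first estimate. The second is proved in the same way.

(ii) By the implicit function theorem and compactness of $Z$, the claim holds when $\|y^*-\tilde y\|$ is less than some $\delta>0$. Otherwise, take any $z^*$ with $(y^*,z^*)\in Z$ and any $\kappa\ge\operatorname{diam}Z/\delta$.
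\end{proof}

We now put the base variables on a scale $t$ and the fibre variables on a smaller scale $\sigma$. For $0<|\sigma|\le|t|$, set
\[
F_{t,\sigma}(y,z):=\bigl(t^2H(y/t),\ \sigma^2G(y/t,z/\sigma)\bigr).
\]
The zero set of this mapping is $Z_{t,\sigma}:=\{(ty,\sigma z)\mid(y,z)\in Z\}$. The next statement, in which the scales are fixed, contains the main estimates.

\begin{proposition}\label{P4}
Suppose $(H,G)$ is regular and normalized.
\begin{enumerate}
\item If the pair is onto, there is a $C>0$ such that, for all $0<|\sigma|\le|t|$ and all $(y,z)$,
\begin{equation}\label{two}
d((y,z),Z_{t,\sigma})\le C\Bigl(\sqrt\rho+\min\Bigl\{|\sigma|,\frac{|t|\rho}{\sigma^2}\Bigr\}\Bigr),
\quad\text{where }\rho:=\|F_{t,\sigma}(y,z)\|.
\end{equation}
\item If the pair is onto and submersive, the minimum in \eqref{two} can be omitted.
\item Let $y^\circ\in Y\setminus\pi(Z)$ and $\Lambda:=\{(t,y)\mid t=0\text{ or }y/t\in\pi(Z)\}$. There is a $\gamma>0$ such that $d((t,ty^\circ),\Lambda)=\gamma t$ for all $t>0$.
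\end{enumerate}
\end{proposition}

\begin{proof}
(i) Denote the left-hand side of \eqref{two} by $\Delta$, and set $\hat y:=y/t$, $\hat z:=z/\sigma$. Let $y^*$ be a point of $Y$ nearest to $\hat y$, at distance $\delta_1$. Let $(\tilde y,\tilde z)$ be a point of $Z$ nearest to $(\hat y,\hat z)$, at distance $\delta_2$. Then $\delta_1\le\delta_2$. We have $\|H(\hat y)\|\le\rho/t^2$ and $\|(H(\hat y),G(\hat y,\hat z))\|\le\rho/\sigma^2$. By Lemma~\ref{L4}(i),
\[
|t|\delta_1\le\kappa\sqrt\rho,\qquad|\sigma|\delta_2\le\kappa\sqrt\rho,\qquad\delta_2\le\kappa\rho/\sigma^2.
\]
Comparing $(y,z)$ with $(t\tilde y,\sigma\tilde z)$ gives $\Delta\le|t|\delta_2\le\kappa|t|\rho/\sigma^2$. Since the pair is onto, there is also a point $(y^*,z^*)\in Z$. Comparing $(y,z)$ with $(ty^*,\sigma z^*)$ gives
\begin{equation}\label{jump}
\Delta\le|t|\delta_1+|\sigma|\delta_2+|\sigma|\,\|z^*-\tilde z\|\le2\kappa\sqrt\rho+|\sigma|\,\|z^*-\tilde z\|.
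\end{equation}
As $\|z^*-\tilde z\|\le\operatorname{diam}Z$, the two estimates yield \eqref{two}.

(ii) By Lemma~\ref{L4}(ii), we can choose $z^*$ with $\|z^*-\tilde z\|\le\kappa(\delta_1+\delta_2)\le2\kappa\delta_2$. The last term in \eqref{jump} is then at most $2\kappa^2\sqrt\rho$.

(iii) The set $\Lambda$ is a closed cone which does not contain $(1,y^\circ)$.
\end{proof}

Next, we tie both scales to a new variable $u$. For integers $1\le j<l$, set
\begin{equation}\label{F}
F(u,y,z):=F_{u^j,u^l}(y,z).
\end{equation}
The components of $F$ are quadratic forms in $(u^j,y)$ and in $(u^l,u^{l-j}y,z)$, with the same coefficients as $H$ and $G$, respectively. Thus $F$ extends to a polynomial mapping with $F(0)=0$.

\begin{corollary}\label{C4}
Suppose $(H,G)$ is regular and normalized, and $\nu:=j/l$.
\begin{enumerate}
\item If the pair is onto, $\|F\|$ admits an error bound of order $1/(3-\nu)$.
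\item If it is onto and submersive, $\|F\|$ admits an error bound of order $1/2$.
\item If it is not onto, $\|F\|$ admits no error bound of order greater than $\nu/2$.
\end{enumerate}
\end{corollary}

\begin{proof}
By continuity, it suffices to prove the estimates in (i) and (ii) for $0<|u|\le1$. Then $|t|=|\sigma|^\nu\ge|\sigma|$, and
\[
\min\{|\sigma|,\rho|\sigma|^{\nu-2}\}\le\rho^{1/(3-\nu)}.
\]
Indeed, if the first term exceeds the right-hand side, the second does not. Also $\sqrt\rho\le\rho^{1/(3-\nu)}$ for $\rho\le1$. So (i) and (ii) follow from Proposition~\ref{P4}.

For (iii), take $y^\circ\in Y\setminus\pi(Z)$ and $x_u:=(u,u^jy^\circ,0)$ with small $u>0$. Then $\|F(x_u)\|=u^{2l}\|G(y^\circ,0)\|>0$. The mapping $(u,y,z)\mapsto(u^j,y)$ is Lipschitz near $0$ with constant $j$, and it sends the zeros of $F$ into $\Lambda$. Hence $d(x_u,F^{-1}(0))\ge\gamma u^j/j$. An error bound of order $q$ therefore requires $2lq\le j$.
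\end{proof}

\begin{remark}\label{Rnu}
Assertions (i) and (iii) separate the two cases at order $q$ when $3-1/q\le\nu<2q$. The inequality $3-1/q<2q$ is equivalent to $(1-2q)(1-q)>0$. So, for $q\in]0,1]$, a suitable rational $\nu\in]0,1[$ exists precisely when $q<1/2$.
\end{remark}

\section{Degree of the error bound property}\label{S5}

We are going to estimate the degrees of the sets
\[
E_q(n):=\{g\in\Q_n\mid\Er_qf_g>0\},\qquad
M_q(n):=\{(g,\tau)\in\Q_n\times\R\mid\Er_qf_g\ge\tau\}.
\]
The first lemma constructs a pair with $O(m)$ variables which becomes onto when a parameter passes a sum of $m$ radicals of order $2^m$. All the radicals share one chain of $m$ squarings.

\begin{lemma}\label{pair}
Let $m\ge2$ and $D:=2^m$. There is a family of normalized pairs, with coefficients affine in $(\alpha,c)\in\R\times\R^m$, which has the following properties.
\begin{enumerate}
\item There are $m+2$ base variables, $4m+1$ fibre variables and $4m+4$ equations.
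\item Let $\theta\in]0,1[^m$ and $c_i=\theta_i^D$ for all $i$. For all but finitely many $\alpha\in]0,m[$, the pair is regular, and it is onto if and only if $\alpha\ge\theta_1+\dots+\theta_m$.
\end{enumerate}
\end{lemma}

\begin{proof}
The base variables $y_0,\dots,y_m$ satisfy
\begin{equation}\label{base}
y_0^2+\dots+y_m^2=m,\qquad y_1+\dots+y_m=\alpha.
\end{equation}
The fibre variables are $\beta_2,\dots,\beta_m$, the vectors $w,r,v\in\R^m$, and $s$. They satisfy
\begin{gather}
w_1=y_1,\qquad r_1=c_1,\qquad v_1=w_m^2,\label{f1}\\
\beta_i^2=\beta_i,\quad w_i=w_{i-1}+\beta_i(y_i-w_{i-1}),\quad r_i=r_{i-1}+\beta_i(c_i-r_{i-1}),\quad v_i=v_{i-1}^2,\label{f2}\\
v_m-r_m=s^2,\label{f3}
\end{gather}
where $i=2,\dots,m$.

Let $i$ be the last index with $\beta_i=1$, or $i=1$ if there is none. Then $w_m=y_i$ and $r_m=c_i$, and \eqref{f3} reads
\begin{equation}\label{sheet}
y_i^D-c_i-s^2=0.
\end{equation}
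Every $i\in\{1,\dots,m\}$ arises in this way. Hence a point $y\in Y$ lies in $\pi(Z)$ if and only if $|y_i|\ge\theta_i$ for some $i\ge1$.

Set $\Theta:=\theta_1+\dots+\theta_m$, and let $\alpha\in]0,m[$. Taking $y_i=\alpha/m$ for $i\ge1$ and a suitable $y_0$ shows that $Y\ne\emptyset$. If $\alpha\ge\Theta$, every $y\in Y$ has $y_i\ge\theta_i$ for some $i\ge1$, so the pair is onto. If $\alpha<\Theta$, the numbers $y_i=\alpha\theta_i/\Theta$ and a suitable $y_0$ give a point of $Y\setminus\pi(Z)$.

To check regularity, omit for a moment the second equation in \eqref{base}. Order the variables as $\beta,w,r,v$. The Jacobian of \eqref{f1} and \eqref{f2} with respect to them is triangular, with diagonal entries $\pm1$ at solutions. These equations and the sphere therefore define, with surjective Jacobian, finitely many copies of the product of the sphere and the $s$-axis. On each copy, \eqref{f3} has the form \eqref{sheet}. Its differential at a solution is nonzero: either $s\ne0$, or $0<|y_i|<1$ and $dy_i\ne0$ on the sphere.

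We have obtained two compact manifolds, the sphere and the total space, both defined by equations with surjective Jacobians. The function $y_1+\dots+y_m$ has finitely many critical values on each. For all other $\alpha\in]0,m[$, restoring the omitted equation gives a regular pair.

The solutions are bounded uniformly in $\alpha$ and $c\in]0,1[^m$. It remains to normalize as in Remark~\ref{Rn}, with $R$ depending only on $m$.
\end{proof}

\begin{lemma}\label{alg}
Let $m,D\ge1$ and let $E\subset\R\times\R^m$ be semialgebraic. Suppose that
\[
\psi(\theta):=(\theta_1+\dots+\theta_m,\ \theta_1^D,\dots,\theta_m^D)
\]
is a boundary point of $E$ for every $\theta\in]0,1[^m$. Then $\deg E\ge D^m$.
\end{lemma}

\begin{proof}
Take finitely many nonzero polynomials describing $E$. At each boundary point one of them vanishes, so the product of their compositions with $\psi$ vanishes on $]0,1[^m$. Thus $P\circ\psi$ is the zero polynomial for one of them, say $P(\alpha,c)$.

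Replace $\theta_i$ by $\zeta_i\theta_i$, where the $\zeta_i$ are complex $D$th roots of unity. This gives
\[
P(\zeta_1\theta_1+\dots+\zeta_m\theta_m,\ \theta_1^D,\dots,\theta_m^D)=0
\]
for all $\theta$ and all $D^m$ choices of $\zeta$. For $\theta$ outside a proper algebraic set, the $D^m$ sums are distinct and $P(\cdot,\theta_1^D,\dots,\theta_m^D)$ is a nonzero polynomial. Hence $\deg P\ge D^m$.
\end{proof}

\begin{theorem}\label{T1}
Suppose $q\in]0,1]$ is rational. There is a $C>0$ such that the following hold for all sufficiently large $n$.
\begin{enumerate}
\item If $q>1/2$, then $n/3\le\log\deg E_q(n)\le Cn$.
\item If $q<1/2$, then $n^2/49\le\log\deg E_q(n)\le Cn^2$.
\item If $q\le1/2$, then $n^2/49\le\log\deg M_q(n)\le Cn^2$.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Upper bounds.} The set $E_q(n)$ is defined by
\begin{equation}\label{def}
\exists\eps>0\ \forall(x,r)\ \exists x':\quad
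\bigl[\|x\|<\eps,\ r=g_+(x)\bigr]\ \Rightarrow\ \bigl[g(x')\le0,\ \eps\|x-x'\|\le\|r\|^q\bigr].
\end{equation}
After raising the inequalities to suitable powers, this is a formula with blocks $1,3n,n$ and degree depending only on $q$. The set $M_q(n)$ is defined similarly, with one more scalar block. If $q>1/2$, Proposition~\ref{P3} defines $E_q(n)$ by a formula with blocks $1,3n$. All upper bounds now follow from Lemma~\ref{QE}.

\emph{Lower bound in} (i). Set $m:=\lfloor(n-2)/2\rfloor$ and $D:=2^m$. The inequality $(\alpha u)^D-cu^D\le0$ in the variable $u$ admits an error bound of order $q$ if and only if $\alpha^D\le c$. Introduce a variable for $\alpha u$, and square both it and $u$ repeatedly. Lemma~\ref{lift} gives a quadratic system in $2m+2$ variables with the same property and with coefficients affine in $(\alpha,c)$. Unused variables and zero inequalities do not affect error bounds, so we may regard it as an element of $\Q_n$. Lemma~\ref{alg}, applied with a single $\theta$, gives $\deg E_q(n)\ge2^m$.

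\emph{Lower bound in} (ii). By Remark~\ref{Rnu}, choose $\nu=j/l\in]0,1[$, depending only on $q$, with $\nu/2<q\le1/(3-\nu)$. Set $m:=\lfloor(n-l-5)/6\rfloor$, and form the mapping \eqref{F} from the pairs in Lemma~\ref{pair}. Introduce variables for $u^2,\dots,u^l$ and $u^{l-j}y$ as in Lemma~\ref{lift}. We get $5m+l+5$ quadratic equations in $6m+l+5$ variables. They define an element $g_{\alpha,c}\in\Q_n$ which is affine in $(\alpha,c)$. Thus the set
\[
E:=\{(\alpha,c)\mid g_{\alpha,c}\in E_q(n)\}
\]
satisfies $\deg E\le\deg E_q(n)$.

Fix $\theta\in]0,1[^m$ and $c_i=\theta_i^D$, where $D=2^m$. By Lemma~\ref{pair} and Corollary~\ref{C4},
\begin{equation}\label{thr}
(\alpha,c)\in E\iff\alpha\ge\theta_1+\dots+\theta_m
\end{equation}
for all but finitely many $\alpha\in]0,m[$. Hence $\psi(\theta)$ is a boundary point of $E$. By Lemma~\ref{alg}, $\log\deg E\ge m^2$, which is at least $n^2/49$ for large $n$.

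\emph{Lower bound in} (iii). For all small $e>0$, a polynomial in $e$ has the sign of its first nonzero coefficient. Consequently, suppose a set of pairs $(p,e)$ is described by polynomials of degree at most $d$ in $p$. Then the set of those $p$ for which $(p,e)$ belongs to it for all small $e>0$ has degree at most $d$. In particular, $\deg E_q(n)\le\deg M_q(n)$. This settles the case $q<1/2$.

Let $q=1/2$ and $m:=\lfloor(n-4)/5\rfloor$. For the pairs in Lemma~\ref{pair} and $e\in]0,1[$, consider
\[
h(t,y,z):=F_{t,e^4t}(y,z).
\]
This is a homogeneous quadratic mapping. It defines an element of $\Q_n$ whose coefficients are polynomial in $e$ and affine in $(\alpha,c)$.

Suppose the pair is regular. If it is onto, the minimum in \eqref{two} is at most the geometric mean of its two terms, which equals $\sqrt\rho/e^2$. So $\Er_{1/2}\|h\|\ge e^2/(2C)$, with the constant $C$ from \eqref{two}. If it is not onto, the points $(t,ty^\circ,0)$ and Proposition~\ref{P4}(iii) give $\Er_{1/2}\|h\|\le e^4\|G(y^\circ,0)\|^{1/2}/\gamma$. Neither $C$ nor $\gamma$ depends on $e$. Therefore the set
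\[
E:=\{(\alpha,c)\mid\Er_{1/2}\|h\|\ge e^3\text{ for all small }e>0\}
\]
satisfies \eqref{thr}. By the observation above, $\deg E\le\deg M_{1/2}(n)$. Lemma~\ref{alg} completes the proof.
\end{proof}

Combining Theorem~\ref{T1} with Lemma~\ref{QE} answers the question posed in the Introduction.

\begin{corollary}\label{C5}
Suppose $q\in]0,1/2[$ is rational and $n$ is sufficiently large. If a formula with blocks $k_1,\dots,k_\omega$ and polynomials of degree at most $d\ge2$ is necessary and sufficient for an error bound of order $q$ on $\Q_n$, then
\begin{equation}\label{weight}
k_1\cdots k_\omega\log d\ge\frac{n^2}{49\,C_0^\omega}.
\end{equation}
In particular, for any fixed $s$ and all large $n$, no condition of dual type with at most $sn$ variables and degree at most $n^s$ is necessary and sufficient. The same conclusions hold for characterizations of the inequality $\Er_qf_g\ge\tau$, with $\tau$ as an additional free variable, for every rational $q\in]0,1/2]$.
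\end{corollary}

\begin{remark}
\begin{enumerate}
\item Formula \eqref{def} attains the order $n^2$ in \eqref{weight}. In this measure, no characterization with boundedly many blocks improves on the definition by more than a constant factor. For $q>1/2$, and for convex systems, condition \eqref{KL} reduces $n^2$ to $n$.
\item The lower bound in Theorem~\ref{T1}(ii) extends to nonlinear error bounds $\tau d(x,[f\le0])\le\varphi(f(x))$ whenever
\[
q^*:=\limsup_{t\downarrow0}\frac{\log\varphi(t)}{\log t}\in]0,1/2[.
\]
Choose $\nu$ with $\nu/2<q^*<1/(3-\nu)$. Then $\varphi(t)\ge t^{1/(3-\nu)}$ for small $t$, and $\liminf_{t\downarrow0}\varphi(t)t^{-\nu/2}=0$. The residual takes all small positive values along the curve $x_u$ in the proof of Corollary~\ref{C4}, so \eqref{thr} remains true.
\item For $q=1/2$, we have determined the order of $\log\deg M_q(n)$, but not that of $\log\deg E_q(n)$. The next section gives a different obstruction, which covers the mere existence of an error bound of order $1/2$.
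\end{enumerate}
\end{remark}

\section{Complexity of recognizing error bounds}\label{S6}

To reach order $1/2$, Corollary~\ref{C4} requires a submersive pair. For such a pair, $\pi(Z)$ is a union of connected components of $Y$. So a connected base, such as the cube in \eqref{sent}, is of no use. We replace it by a small neighbourhood of a finite set which contains a counterexample whenever there is one.

\begin{proposition}\label{P6}
Given a sentence \eqref{sent}, one can construct in polynomial time a normalized submersive pair with integer coefficients which is onto if and only if the sentence is true.
\end{proposition}

\begin{proof}
Let $\T^a:=\{y\in\R^{2a}\mid y_i^2+y_{a+i}^2=1,\ i=1,\dots,a\}$. Regard $p$ as a function on $\T^a\times\T^b$ depending on $y_1,\dots,y_a$ and $z_1,\dots,z_b$. Denote by $\nabla'_y$ the gradient with respect to the $a$ angles. Its components are the polynomial operators $y_i\,\partial/\partial y_{a+i}-y_{a+i}\,\partial/\partial y_i$. Define $\nabla'_z$ similarly. Set
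\[
\mu(y):=\min_{z\in\T^b}p(y,z),\qquad\mu^*:=\max_{y\in\T^a}\mu(y)\ge0.
\]
The sentence is true if and only if $\mu^*=0$.

Let $\Omega$ be the compact manifold of all $w=(y,z^0,\dots,z^a,\lambda)$ with $y\in\T^a$, $z^j\in\T^b$ and $\lambda$ in the unit sphere of $\R^{a+1}$. For $v\in\R^{2a}$, consider the equations
\begin{gather}
p(y,z^j)-p(y,z^0)=0,\qquad\nabla'_zp(y,z^j)=0\qquad(j=0,\dots,a),\label{FJ1}\\
\sum_{j=0}^a\lambda_j^2\,\nabla'_yp(y,z^j)-\nabla'_y\langle v,y\rangle=0.\label{FJ2}
\end{gather}
Let $h_v(w)$ be the sum of the squared norms of their left-hand sides. It has degree at most $12$ in $(v,w)$. Let $\Gamma_v$ be the set of $y$-components of the zeros of $h_v$ on $\Omega$.

\emph{Step 1. Every maximizer $y$ of $\mu-\langle v,\cdot\rangle$ on $\T^a$ belongs to $\Gamma_v$.}
Let $A\subset\R^a$ be the compact set of vectors $\nabla'_yp(y,z)-\nabla'_y\langle v,y\rangle$, where $z$ minimizes $p(y,\cdot)$ on $\T^b$. By Danskin's formula, the derivative of $\mu-\langle v,\cdot\rangle$ in an angular direction $\xi$ is $\min_{\zeta\in A}\langle\zeta,\xi\rangle$. It is nonpositive for all $\xi$, so $0$ is in the convex hull of $A$. Carath\'eodory's theorem gives $a+1$ minimizers $z^j$ and weights $\lambda_j^2$ satisfying \eqref{FJ2}. Being minimizers, the $z^j$ also satisfy \eqref{FJ1}.

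\emph{Step 2. The set $\Gamma_v$ is finite for all $v$ outside the zero set of a nonzero polynomial.}
This is a variant of the fact that graphs of semialgebraic subdifferentials have small dimension \cite{DruLew13}. Partition $\{(v,w)\in\R^{2a}\times\Omega\mid h_v(w)=0\}$ into finitely many smooth semialgebraic manifolds. On each of them, \eqref{FJ1} shows that the differential of $r:=p(y,z^0)$ equals the partial differential $d_yp(y,z^j)$ for every $j$. Averaging with the weights $\lambda_j^2$ and using \eqref{FJ2}, we obtain $dr=\sum_iv_i\,dy_i$. Hence $\sum_idv_i\wedge dy_i=0$ on the manifold.

The projection $(v,w)\mapsto(v,y)$ therefore maps each tangent space onto an isotropic subspace of the symplectic space $\R^{2a}\times\R^{2a}$. So its rank is at most $2a$, and $\dim\{(v,y)\mid y\in\Gamma_v\}\le2a$. It follows that the set of $v$ with $\dim\Gamma_v\ge1$ has dimension less than $2a$, as required.

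\emph{Step 3. A pair depending on parameters.}
For $\eps,\eta\in]0,1[$, take base variables $(w,s)$ and fibre variables $(z,s')$. Their equations are, respectively,
\begin{equation}\label{thick}
w\in\Omega,\ \ h_v(w)+s^2=\eta\qquad\text{and}\qquad z\in\T^b,\ \ p(y,z)+s'^2=\eps.
\end{equation}
All coordinates of solutions lie in $[-1,1]$. Let $\Phi(v,\eps,\eta)$ assert that this pair is submersive, and that it is onto if and only if \eqref{sent} is true. We claim that $\Phi$ holds eventually, the parameters being ordered as $v_1,\dots,v_{2a},\eps,\eta$.

A nonzero polynomial is eventually nonzero, so $\Gamma_v$ is eventually finite. If $\mu^*>0$, then eventually also $2\sqrt a\|v\|<\mu^*/2$. Fix such a $v$.

Every sufficiently small $\eps>0$ is a regular value of the finitely many functions $p(y,\cdot)$ on $\T^b$, $y\in\Gamma_v$. If $\mu^*>0$, it also satisfies $\eps<\mu^*/2$. Fix such an $\eps$. By compactness, the set $U$ of all $y\in\T^a$ for which $\eps$ is a regular value of $p(y,\cdot)$ is open. It contains $\Gamma_v$.

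Every sufficiently small $\eta>0$ is a regular value of $h_v$ on $\Omega$, and is such that $h_v(w)\le\eta$ implies $y\in U$. The first property makes the Jacobian of the base equations surjective at their solutions. The second does the same for the Jacobian of the fibre equations with respect to $(z,s')$. The base is nonempty by Step~1. Thus the pair is submersive.

If $\mu^*=0$, every fibre is nonempty. If $\mu^*>0$, a maximizer $y$ from Step~1 satisfies
\[
\mu(y)\ge\mu^*-2\sqrt a\|v\|>\eps.
\]
The corresponding base point $(w,\sqrt\eta)$ has an empty fibre. This proves the claim.

\emph{Step 4. Removing the parameters.}
Nonemptiness is an $\exists$ statement, surjectivity of the Jacobians is a $\forall$ statement, and being onto is a $\forall\exists$ statement. So $\Phi$ is equivalent to a formula of polynomial length with a bounded number of blocks. By Lemma~\ref{inf}, it holds at a point whose coordinates are among the numbers $c_j$ in \eqref{sq}.

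Add the variables $c_j$ and the equations \eqref{sq} to the base, and substitute the appropriate $c_j$ for the parameters. The resulting equations have integer coefficients and bounded degree. Make them quadratic by introducing variables for their monomials, each defined as the product of two earlier variables. Monomials in the base variables alone go to the base, and the others go to the fibre.

Each added equation determines its new variable and has a nonzero constant derivative with respect to it. Hence the pair remains submersive, and whether it is onto does not change. All coordinates of solutions still lie in $[-1,1]$, so Remark~\ref{Rn} applies with an integer $R$ of polynomial size.
\end{proof}

In the next theorem, the input is a quadratic system with integer coefficients, and $n$ is part of the input. In assertion (iv), we do not require $g(0)=0$.

\begin{theorem}\label{T2}
Suppose $q\in]0,1]$ is a fixed rational number.
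\begin{enumerate}
\item If $q>1/2$, deciding whether $f_g$ admits an error bound of order $q$ is in $\AR$.
\item If $q\le1/2$, this problem is $\AER$-complete.
\item It is $\AER$-hard to distinguish systems in $n$ variables which admit an error bound of order $1/2$ from those which admit none of order $2^{-n/2}$.
\item Deciding whether $f_g$ admits a global linear error bound is $\AER$-complete.
\end{enumerate}
All hardness assertions hold for systems of equations.
\end{theorem}

\begin{proof}
\emph{Membership.} If the statement following $\exists\eps>0$ in \eqref{KL} or \eqref{def} holds for some $\eps$, it holds for all smaller positive ones. By Lemma~\ref{inf}, we can replace $\eps$ by one of the numbers $c_j$, defined by \eqref{sq} through universally quantified variables. Together with Proposition~\ref{P3}, this proves (i) and the membership in (ii). For (iv), use \eqref{def} with $q=1$ and without the restriction $\|x\|<\eps$.

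\emph{Hardness in} (ii) \emph{and} (iii). Take the pair from Proposition~\ref{P6}, and form \eqref{F} with $j=1$ and $l=2^J+1$. Compute $u^{l-1}$ by $J$ squarings, and introduce variables for $u^l$ and $u^{l-1}y$ as in Lemma~\ref{lift}. We obtain a system in $\Q_n$ with $n=n_0+J$, where $n_0$ is polynomial in the input size and independent of $J$. Set $J:=\max\{n_0,\lceil\log(1/q)\rceil\}$.

By Corollary~\ref{C4}, the system admits an error bound of order $1/2$ if \eqref{sent} is true, and none of order $2^{-J}$ otherwise. We have $2^{-J}\le\min\{q,2^{-n/2}\}$, and an error bound of some order implies those of all smaller orders. Lemma~\ref{SS} now gives both assertions.

\emph{Hardness in} (iv). With the same pair, consider the quadratic equations
\[
H(y)=0,\qquad G(y,z)=0,\qquad\xi-ty=0,\qquad t^2H(\xi/t)=0
\]
in the variables $(t,\xi,y,z)$. The last expression is understood as a quadratic form in $(t,\xi)$. The solutions are the points $(t,ty,y,z)$ with $t\in\R$ and $(y,z)\in Z$.

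Suppose the pair is not onto, and let $y^\circ\in Y\setminus\pi(Z)$. The residual at $(t,ty^\circ,y^\circ,0)$ does not depend on $t$. By Proposition~\ref{P4}(iii), the distance to the solution set is at least $\gamma t$ for $t>0$. So there is no global linear error bound.

Suppose the pair is onto, and let $\rho$ be the residual at $(t,\xi,y,z)$. By Lemma~\ref{L4}(i), there is a point $(\tilde y,\tilde z)\in Z$ within $\kappa\rho$ of $(y,z)$. If $|t|\le1$, the solution $(t,t\tilde y,\tilde y,\tilde z)$ is within $(1+2\kappa)\rho$ of the given point. If $|t|>1$, the same lemma gives a $y^*\in Y$ with $\|\xi/t-y^*\|\le\kappa\rho/t^2$. Then
\[
\|\xi-ty^*\|\le\kappa\rho,\qquad\|y-y^*\|\le(1+\kappa)\rho,\qquad\|\tilde y-y^*\|\le(1+2\kappa)\rho.
\]
By Lemma~\ref{L4}(ii), there is a $z^*$ with $(y^*,z^*)\in Z$ and $\|z-z^*\|\le2\kappa(1+\kappa)\rho$. The solution $(t,ty^*,y^*,z^*)$ is thus within a fixed multiple of $\rho$ of the given point. Hence a global linear error bound holds.
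\end{proof}

\begin{corollary}
Suppose $q\in]0,1/2]$ is rational. Assume that a polynomial time algorithm assigns to each $g\in\Q_n$ with integer coefficients a quantifier-free formula $\Psi_g(\eps,w)$ with integer coefficients, and that $f_g$ admits an error bound of order $q$ if and only if $\forall w:\Psi_g(\eps,w)$ holds for all sufficiently small $\eps>0$. Then $\AER=\AR=\exists\R$. The same is true for global linear error bounds.
\end{corollary}

\begin{proof}
By Lemma~\ref{inf} and \eqref{sq}, the problem belongs to $\AR$. Theorem~\ref{T2} gives $\AER=\AR$. Then $\exists\R\subset\AR$, and passing to complements gives equality.
\end{proof}

Here, as in \eqref{KL}, the parameter $\eps$ is understood to be small; this is how the polynomial time conditions mentioned in the Introduction are meant.

The \emph{{\L}ojasiewicz exponent} $\mathcal L(P)$ of a polynomial $P$ with $P(0)=0$ is the infimum of all $r>0$ such that $|P(x)|\ge\tau d(x,P^{-1}(0))^r$ near $0$ for some $\tau>0$. Applying Theorem~\ref{T2}(iii) to systems $h(x)=0$ and setting $P=\|h\|^2$ gives the last statement.

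\begin{corollary}
For nonnegative quartic polynomials $P$ in $n$ variables with integer coefficients, it is $\AER$-hard to distinguish $\mathcal L(P)\le4$ from $\mathcal L(P)\ge2^{n/2+1}$.
\end{corollary}

\begin{remark}
The exponent of a quartic is always at most $2^{O(n)}$ \cite{KurSpo14}, so this gap is optimal up to the constant in the exponent. In contrast, the {\L}ojasiewicz \emph{gradient} inequality with a fixed rational exponent is a condition of dual type, and by Lemma~\ref{inf} deciding it is in $\AR$.
\end{remark}

\end{document}
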